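# Preemptive scheduling with rejection on unrelated machines: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study preemptive scheduling on unrelated machines where jobs may be rejected, the objective is makespan plus total rejection penalty, and the number of machines is part of the input. Hoogeveen, Skutella & Woeginger proved that this problem is APX-hard and has a deterministic $e/(e-1)$-approximation algorithm. We give a short proof of their theorem.

The simplification lies mainly in the hardness proof. We reduce from vertex cover, using one kind of machine and two kinds of jobs, and read a cover directly off the rejected jobs. Like the original proof, ours needs only unit penalties and restricted assignment. In addition, it uses only two job lengths and at most two admissible machines per job. The algorithm is the original one, with its analysis condensed into a single integration. Both arguments also apply to preemptive open shops.

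**Key words.** scheduling – rejection – preemption – approximation algorithm – APX-hardness – vertex cover

## 1. Introduction

Let $M_1,\dots,M_m$ be unrelated parallel machines, where $m$ is part of the input, and let $J_1,\dots,J_n$ be jobs. Job $J_j$ takes time $p_{ij}\ge0$ if it runs entirely on $M_i$, and $p_{ij}=\infty$ means that it may not use $M_i$. It can also be rejected at a penalty $e_j\ge0$. All finite data are rational. An accepted job may be interrupted and moved between machines, but at any moment a machine serves at most one job and a job occupies at most one machine. The *cost* $c(\sigma)$ of a schedule $\sigma$ is its makespan $C_{\max}$ plus the penalties of the jobs it rejects. Minimizing the cost is problem $R\,|\,pmtn\,|\,\mathrm{Rej}+C_{\max}$. The special case $p_{ij}\in\{p_j,\infty\}$ is called *restricted assignment*.

In the open shop version $O\,|\,pmtn\,|\,\mathrm{Rej}+C_{\max}$, all $p_{ij}$ are finite, and an accepted job $J_j$ must undergo an operation of length $p_{ij}$ on every machine $M_i$, in any order. The other rules and the objective stay the same.

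Makespan minimization with rejection goes back to Bartal, Leonardi, Marchetti-Spaccamela, Sgall & Stougie [2]. Shabtay, Gaspar & Kaspi [10] survey the area, and Davies, Guruswami & Ren [4] treat non-preemptive schedules with a bound on the number of rejections. Our subject is the main result of Hoogeveen, Skutella & Woeginger [7], which has two halves.

- **(A)** The problem $R\,|\,pmtn\,|\,\mathrm{Rej}+C_{\max}$ can be approximated within $e/(e-1)\approx1.58$ in deterministic polynomial time.
- **(B)** It is APX-hard, even for restricted assignment with $e_j\equiv1$.

We prove both, together with their open shop counterparts. We do not revisit the approximation schemes, the weak NP-hardness results, or the integrality gap example of [7].

**Complexity.** The long half of the original proof is (B), which reduces from bounded 3-dimensional matching. To recover a matching, that proof exchanges rejected jobs with accepted ones, moves pieces of jobs between machines, and then counts the load on three classes of machines while tracking the excess makespan. We know of no other proof of (B).

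Our reduction needs none of these steps. Every edge of a graph gives three jobs that no cheap schedule can accept together, so the rejected jobs yield a vertex cover as they stand. Table 1 compares the two reductions.

**Table 1.** The two proofs of APX-hardness for unrelated machines

| | Proof in [7] | Section 3 |
|---|---|---|
| Source problem | bounded 3-dimensional matching | vertex cover, degrees at most 3 |
| Kinds of machines | 3 | 1 |
| Kinds of jobs | 5 | 2 |
| Admissible machines per job | unbounded | at most 2 |
| Decoding a schedule | two modifications, global load count | one load bound on two machines |
| Constants of the $L$-reduction | 119 and 2 | 19 and 1 |

Two ingredients are borrowed. Chakrabarty, Khanna & Li [3, Appendix B] reduce vertex cover in cubic graphs to non-preemptive restricted assignment *without* rejection. From them come the vertex machines, the long jobs that compete with the work of the edges, and the resulting load ratio $7/6$. Padding the instance with long jobs to keep the makespan from dropping is an idea of [7].

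What we add is to give every vertex its own rejectable job, so that the penalty counts the cover, and to choose a time scale on which a single violated edge costs as much as a trivial cover of the whole graph.

**Approximability.** For (A) we claim no new idea. The relaxation, the threshold rounding and the averaging interval $[1/e,1]$ are those of [7], whose proof of this half was already short. We replace its two expectations and the subsequent derandomization by one deterministic estimate, which serves both machine environments.

**Organization of the paper.** We prove (A) in Section 2 and (B) in Section 3. Besides linear programming, we use two classical facts, neither of which concerns rejection: the open shop theorem of Gonzalez & Sahni, and the hardness of vertex cover in graphs of maximum degree three. No result of [7] is assumed.

## 2. Unrelated machines and open shops

The following theorem of Gonzalez & Sahni [6] turns amounts of machine time into a schedule. Its use for unrelated machines is due to Lawler & Labetoulle [8].

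**Lemma 1 ([6, 8]).** *Let $(t_{ij})$ be a nonnegative rational matrix whose row and column sums are at most $D$. Then one can find in polynomial time a preemptive schedule of length at most $D$ in which $M_i$ works on $J_j$ for exactly $t_{ij}$ time units, for all $i$ and $j$.*

We start from the linear program

$$
\begin{aligned}
\min\quad & T+\sum_j e_j(1-y_j)\\
\text{s.t.}\quad & \sum_j p_{ij}x_{ij}\le T &&\text{for all } i,\\
& \sum_i p_{ij}x_{ij}\le T &&\text{for all } j,\\
& x_{ij}\ge0,\quad 0\le y_j\le1 &&\text{for all } i,j.
\end{aligned}
\tag{1}
$$

For unrelated machines we omit the pairs with $p_{ij}=\infty$ and add the equations $\sum_i x_{ij}=y_j$ for all $j$. For open shops we instead add $x_{ij}=y_j$ for all $i,j$.

Every schedule gives a feasible solution whose value is its cost: let $T$ be the makespan, let $y_j\in\{0,1\}$ indicate acceptance of $J_j$, and let $x_{ij}$ be the fraction of the job (or of its operation) executed on $M_i$. Hence the value of (1) is at most the optimal cost $\mathrm{OPT}$.

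Compute an optimal solution $(x,y,T)$. Given $\alpha\in(0,1]$, accept the jobs with $y_j\ge\alpha$, and give each of them time $t_{ij}=p_{ij}x_{ij}/y_j$ on $M_i$. By the added equations, this completes every accepted job. All row and column sums are at most $T/\alpha$, so Lemma 1 yields a schedule of cost at most

$$
f(\alpha)=\frac{T}{\alpha}+\sum_{j:\,y_j<\alpha}e_j .
$$

The algorithm uses a threshold $\alpha^*$ that minimizes $f$. It need only try $1$ and the positive $y_j$, since raising $\alpha$ to the next such value rejects no further job and does not increase $T/\alpha$. As $\int_{1/e}^1 d\alpha/\alpha=1$, and as $J_j$ is rejected only for $\alpha\in(y_j,1]$, we obtain

$$
\Bigl(1-\frac1e\Bigr)f(\alpha^*)\;\le\;\int_{1/e}^1 f(\alpha)\,d\alpha\;\le\;T+\sum_j e_j(1-y_j)\;\le\;\mathrm{OPT}.
$$

**Theorem 1.** *Both $R\,|\,pmtn\,|\,\mathrm{Rej}+C_{\max}$ and $O\,|\,pmtn\,|\,\mathrm{Rej}+C_{\max}$ can be approximated within $e/(e-1)$ in deterministic polynomial time. The guarantee holds even against the value of the linear program.* □

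## 3. Negative results

We reduce from the following problem. It is NP-hard by Garey, Johnson & Stockmeyer [5], and APX-hard by Alimonti & Kann [1].

**Minimum vertex cover with degrees at most three (Min-VC-3)**

*Input:* A graph $G$ with $q\ge1$ edges and maximum degree at most three.

*Goal:* Find a smallest set $C$ of vertices that contains an endpoint of every edge.

*Measure:* $|C|$.

Let $\tau$ be the optimal value. Taking one endpoint of each edge gives a cover, and no vertex covers more than three edges. Hence $\tau\le q\le3\tau$. By adding isolated vertices, which are of no use in a cover, we may assume that $G$ has at least $7q$ vertices.

The scheduling instance $R(G)$ has one machine $M_v$ for each vertex $v$, and the following jobs, each with penalty $1$.

- For each vertex $v$, a *vertex job* $J_v$ of length $6q$, which may only use $M_v$.
- For each edge $uv$, an *edge job* $J_{uv}$ of length $2q$, which may only use $M_u$ and $M_v$.

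**Lemma 2.** *For every vertex cover $C$ of $G$, the instance $R(G)$ has a non-preemptive schedule of cost at most $6q+|C|$.*

*Proof.* Reject the jobs $J_v$ with $v\in C$, and put each edge job on the machine of an endpoint in $C$. Every machine then holds either one vertex job or at most three edge jobs, so $C_{\max}\le6q$. □

**Lemma 3.** *From any schedule $\sigma$ for $R(G)$, preemptive or not, one can compute in polynomial time a vertex cover $S(\sigma)$ of $G$ with $|S(\sigma)|\le c(\sigma)-6q$.*

*Proof.* If $c(\sigma)\ge7q$, take one endpoint of each of the $q$ edges. Otherwise both the number of rejected jobs and the makespan are below $7q$, which has two consequences.

(i) Some vertex job is accepted, as there are at least $7q$ of them. Hence $C_{\max}\ge6q$, and at most $c(\sigma)-6q$ jobs are rejected.

(ii) For every edge $uv$, at least one of $J_u,J_v,J_{uv}$ is rejected, as together they need $14q$ time units on the two machines $M_u$ and $M_v$.

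Take the vertex of each rejected vertex job and one endpoint for each rejected edge job. This set is a cover by (ii), and it meets the size bound by (i). □

**Theorem 2.** *The problem $R\,|\,pmtn,\,e_j\equiv1,\,p_{ij}\in\{p_j,\infty\}\,|\,\mathrm{Rej}+C_{\max}$ is APX-hard and strongly NP-hard, even with only two job lengths and at most two admissible machines per job. The same is true without preemption.*

*Proof.* With or without preemption, Lemmas 2 and 3 give

$$
\mathrm{OPT}(R(G))=6q+\tau\le19\,\tau
\qquad\text{and}\qquad
|S(\sigma)|-\tau\le c(\sigma)-\mathrm{OPT}(R(G)).
\tag{2}
$$

These are the two conditions for the polynomial time maps $R$ and $S$ to form an $L$-reduction (Papadimitriou & Yannakakis [9]). Explicitly, a schedule within a factor $1+\varepsilon$ of the optimum yields a cover within a factor $1+19\varepsilon$. This proves APX-hardness. Strong NP-hardness follows from the equation in (2), since all job lengths and penalties are integers of value at most $6q$. □

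For open shops we keep the jobs and their unit penalties, and change only the machines they use. The instance $O(G)$ has a machine $M_v$ for each vertex and a machine $M_{uv}$ for each edge.

- The vertex job $J_v$ has an operation of length $2q$ on $M_{uv}$ for each edge $uv$ at $v$, and one of length $2q(3-\deg v)$ on $M_v$. Its total length is again $6q$.
- The edge job $J_{uv}$ has an operation of length $3q$ on $M_{uv}$.

All remaining operations have length zero.

Rejecting the vertex jobs of a cover $C$ leaves load at most $5q$ on each edge machine and at most $6q$ on each vertex machine. No job is longer than $6q$, so Lemma 1 gives a preemptive schedule of cost at most $6q+|C|$.

Conversely, the proof of Lemma 3 applies to $O(G)$. Statement (i) holds as before, because the operations of a job cannot overlap. Statement (ii) holds because $J_u$, $J_v$ and $J_{uv}$ together would put load $2q+2q+3q=7q$ on $M_{uv}$. Thus (2) holds with $O(G)$ in place of $R(G)$, and all lengths are again integers of value at most $6q$. This proves our last theorem.

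**Theorem 3.** *The problem $O\,|\,pmtn,\,e_j\equiv1\,|\,\mathrm{Rej}+C_{\max}$ is APX-hard and strongly NP-hard, even if every job and every machine has at most three operations of positive length.* □
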